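# On the Extension of Bounded Uniformly Weakly Relaxed Monotone Mappings: A Characterization by Uniformly Continuous Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly relaxed monotone mapping may violate monotonicity by $o(t)$ at distance $t$. We determine when the Debrunner-Flor extension theorem survives this relaxation, for bounded mappings whose error is $o(t)$ uniformly in the direction. Every such mapping from a subset of a real Banach space $E$ into $E^*$ has an extension of the same kind to $E$ if and only if one can select a point from each nonempty weak\* closed convex subset of the dual unit ball in a uniformly continuous way. This holds in all superreflexive spaces and in some nonreflexive spaces. It fails whenever $\ell_1$ is finitely representable in $E$, and hence in some reflexive spaces. In every Banach space and for every $\varepsilon>0$, there is an extension whose error is at most $\varepsilon t$ for small $t$.

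## 1. Introduction

Variational inequalities give a common language to equilibrium problems in mechanics, optimization, and economics, and monotonicity makes many of them tractable in infinite dimensions. One of the basic existence results of the monotone theory is the theorem of Debrunner and Flor [1] (see also [2, Lemma 1.7]). It implies that a bounded monotone mapping from any subset of a Banach space $E$ into $E^*$ has a bounded monotone extension to $E$. Thus the system of inequalities $\langle Sx-Sy,x-y\rangle\ge0$ is solvable for all consistent bounded data, with no assumption of continuity and no condition on the space.

Many weaker forms of monotonicity have been proposed. Chen [3] studied semimonotone mappings. Fang and Huang [4] introduced relaxed η-α monotone mappings, which may violate monotonicity by an error of order $t^p$, $p>1$, at distance $t$. Kutbi and Sintunavarat [5] allowed an error $o(t)$ and showed that Minty's lemma and the KKM technique remain available. In these papers the mapping is given on a convex set from the start, and the Debrunner-Flor theorem is not considered. The closest extension results known to us are those of Minty [6] for monotone and Hölder mappings, of Duda and Zajíček [7] for semiconvex functions on superreflexive spaces, and of Ball [8] and Naor et al. [9] for Lipschitz mappings. The last two rest on Markov type, and nontrivial Markov type has recently been shown to force superreflexivity [10].

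Motivated by [5], we characterize the Banach spaces in which bounded weakly relaxed monotone mappings can always be extended, the error being $o(t)$ uniformly in the direction. The condition is that the weak\* closed convex subsets of the dual ball admit a uniformly continuous selection (Theorem 16). Using stopped random walks, we obtain approximate extensions in arbitrary Banach spaces, and exact extensions under the selection condition. These two results allow $\eta(x,y)=g(x)-g(y)$ with $g$ Lipschitz. We then prove that the condition is necessary. Finally, we show that it neither implies nor follows from reflexivity. In particular, the answer for the class of [5] is not given by Markov type or by uniform smoothness.

## 2. Preliminaries

Throughout, $E$ is a real Banach space and $B^*$ is the closed unit ball of $E^*$. A mapping is *bounded* if its range is bounded. We take
$$\eta(x,y)=g(x)-g(y),\tag{1}$$
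where $g:E\to E$ is Lipschitz, with constant normalized to be at most $1$. When $g$ is the identity, we omit η from the terminology.

*Definition 1* (see [5]). Let $D\subset E$ be nonempty. A mapping $T:D\to E^*$ is weakly relaxed η-α monotone if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),\qquad\forall x,y\in D,$$
where $\alpha:E\to\mathbb R$ is such that $\alpha(tz)$ and $\frac{d}{dt}\alpha(tz)$ tend to $0$ as $t\to0^+$, for each $z\in E$. In particular, $\alpha(tz)/t\to0$.

*Definition 2.* The defect of $T:D\to E^*$ at scale $t>0$ is
$$\sigma_T(t)=\inf\{\varepsilon\ge0:\ \langle Tx-Ty,\eta(x,y)\rangle\ge-\varepsilon\|x-y\|\ \text{ whenever } x,y\in D,\ \|x-y\|\le t\}.$$
We call $T$ *uniformly weakly relaxed η-monotone* if $\sigma_T(t)\to0$ as $t\to0^+$.

*Remark 3.* (1) For bounded $T$, this is Definition 1 with $\alpha(tz)/t\to0$ uniformly on the unit sphere. Indeed, one may take $\alpha(z)=-\int_0^{2\|z\|}\tilde\sigma(t)\,dt$, where $\tilde\sigma\ge\sigma_T$ is continuous and nondecreasing with $\tilde\sigma(0)=0$. The notion is also a uniform version of the strict submonotonicity of Spingarn [11].

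(2) The class contains the sums of an η-monotone and a uniformly continuous mapping. It also contains the mappings of [4] whose α is bounded below on the unit sphere.

(3) Some uniformity is needed on general sets. If no two pairs of points of $D$ determine the same direction, then every mapping on $D$ satisfies Definition 1.

*Definition 4.* Let $\mathcal C$ be the family of nonempty weak\* closed convex subsets of $B^*$, with the Hausdorff metric $d_H$ of the dual norm. We say that $E$ has the *uniform selection property* if there is a mapping $\zeta:\mathcal C\to B^*$, uniformly continuous for the norm, with $\zeta(C)\in C$ for all $C\in\mathcal C$.

Selections of this kind are a classical subject (see [12]).

*Definition 5.* Let $(V,d)$ be a metric space, $S:V\to B^*$, $a\in V$, and $\rho>0$. We denote by $\Phi_\rho S(a)\in\mathcal C$ the weak\* closure of the set of finite convex combinations $\sum\lambda_iSb_i$ with $\sum\lambda_id(a,b_i)\le\rho$. If $V$ is finite, no closure is needed.

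A mapping $S:E\to B^*$ *has modulus* $\omega:[0,\infty)\to[0,\infty)$ if $\langle Sx-Sy,\eta(x,y)\rangle\ge-\omega(\|x-y\|)$ for all $x,y\in E$.

**Lemma 6.** *The following statements hold:*

(a) *$d_H(\Phi_1S(a),\Phi_1S(b))\le2d(a,b)$;*

(b) *if $Gb\in\Phi_\rho S(b)$ for all $b$, then $\Phi_\rho G(a)\subset\Phi_{2\rho}S(a)$;*

(c) *if $S:E\to B^*$ has a $5$-Lipschitz modulus ω and $Ux\in\Phi_\rho S(x)$ for all $x$, then $U$ has modulus $\omega+14\rho$.*

*Proof.* For (a), mix a combination admissible at $a$ with $Sb$, giving $Sb$ the weight $d(a,b)/(1+d(a,b))$. The result is admissible at $b$ and has moved by at most $2d(a,b)$. Part (b) follows from the triangle inequality. For (c), average the inequality
$$\langle Sx'-Sy',\eta(x,y)\rangle\ge-\omega(\|x-y\|)-7(\|x'-x\|+\|y'-y\|).$$
All three conclusions pass to weak\* closures. □

**Lemma 7.** *The following conditions are equivalent:*

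(a) *$E$ has the uniform selection property;*

(b) *for every $\varepsilon>0$ there is $\delta>0$ such that, for every finite metric space $V$ and every $S:V\to B^*$, there are points $Ra\in\Phi_1S(a)$ with*
$$\|Ra-Rb\|\le\varepsilon\quad\text{whenever } d(a,b)\le\delta;\tag{2}$$

(c) *for every metric space $V$, every $S:V\to B^*$, and all $\varepsilon,\rho>0$, there are points $Ra\in\Phi_\rho S(a)$ satisfying* (2) *for some $\delta>0$.*

*Proof.* If (a) holds, take $Ra=\zeta(\Phi_1S(a))$ and use Lemma 6(a) to get (b).

Assume (b), and divide the metric by ρ. The conditions (2) are closed in the product of the weak\* compact sets $\Phi_1S(a)$, and any finitely many of them can be satisfied by (b). This gives (c).

Assume (c). We construct selections $\zeta_k$ and numbers $\delta_k\in(0,1]$ such that $\|\zeta_k(C)-\zeta_k(C')\|\le2^{1-k}$ when $d_H(C,C')\le\delta_k$. Any selection will do for $k=0$. Given $\zeta_k$, apply (c) to $S=\zeta_k$ on $\mathcal C$, with $\varepsilon=2^{-k-1}$ and $\rho=2^{-k-2}\delta_k$. By convexity, $R(C)\in C+\rho B^*$. Choose $\zeta_{k+1}(C)\in C$ within ρ of $R(C)$. This selection has the required property.

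In a combination defining $\Phi_\rho\zeta_k(C)$, the sets farther than $\delta_k$ from $C$ have total weight at most $\rho/\delta_k$. Hence
$$\|\zeta_{k+1}(C)-\zeta_k(C)\|\le2^{1-k}+2\rho/\delta_k+\rho\le2^{2-k}.$$
The uniform limit of the $\zeta_k$ is a uniformly continuous selection. □

**Lemma 8** (see [13] and [14, Lemma 2.2 and Theorem 2.3]). *If $E$ is not superreflexive, then there is a Banach space, finitely representable in $E$, with a basis $(e_i)$ having two properties. The norm of a finite sum $\sum a_ie_i$ depends only on the ordered list of its nonzero coefficients, and it does not increase when two consecutive coefficients are replaced by their sum.*

**Lemma 9** (see [15–17]). *The following statements hold.*

(a) *A Banach space is superreflexive if and only if its dual is, and if and only if it has an equivalent uniformly convex norm. It is not superreflexive if, for some $c>0$ and every $n$, its unit ball contains $x_1,\dots,x_n$ with $\operatorname{dist}(\operatorname{co}\{x_i\}_{i\le l},\operatorname{co}\{x_i\}_{i>l})\ge c$ for $1\le l<n$.*

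(b) *$E^{**}$ is finitely representable in $E$, and $\ell_2$ is finitely representable in every infinite-dimensional space. The space $\ell_1$ is finitely representable in every space containing an isomorphic copy of $c_0$. If $\ell_1$ is finitely representable in $E$, then it is finitely representable in $E^*$.*

(c) *For a finite-dimensional subspace $F\subset E$ and $\tau>0$, there is a closed finite-codimensional subspace $Y\subset E$ with $\|x\|\le(1+\tau)\|x+y\|$ for $x\in F$ and $y\in Y$.*

(d) *If $K$ is a nonempty bounded closed convex subset of a reflexive space $Z$ and $M:K\to Z^*$ is continuous and monotone, then some $x\in K$ satisfies $\langle Mx,y-x\rangle\ge0$ for all $y\in K$.*

The next fact is well known, and we recall its proof.

**Lemma 10.** *Every superreflexive space has the uniform selection property.*

*Proof.* Let $|\cdot|\le\|\cdot\|$ be an equivalent uniformly convex norm on $E^*$, and let $\zeta(C)$ minimize it on $C$. If $d_H(C,C')<\delta$, choose $\xi\in C$ with $|\xi-\zeta(C')|<\delta$. Then $|\xi|\le|\zeta(C)|+2\delta$ and $|\frac12(\xi+\zeta(C))|\ge|\zeta(C)|$. By uniform convexity, $|\xi-\zeta(C)|\to0$ uniformly as $\delta\to0$. □

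## 3. Extension of Uniformly Weakly Relaxed η-Monotone Mappings

In this section, we first join two mappings of small defect in an arbitrary Banach space. The combination of a separation argument with a reversible random walk comes from Ball [8]. In place of a Markov type inequality, we use a pigeonhole choice of the length at which the walk is stopped.

**Lemma 11.** *Let $D\subset E$, $G:E\to B^*$, and $\varepsilon,\rho,t_0>0$. Suppose that the restrictions of $G$ to $D$ and to $E\setminus D$ both have defect at most ε at scale $t_0$. Then there are $U:E\to B^*$ and $\delta>0$ such that*
$$U=G\ \text{ on } D,\qquad Ux\in\Phi_\rho G(x)\ \text{ for all } x,\qquad\sigma_U(\delta)\le2\varepsilon.\tag{3}$$

*Proof.* If $x,y$ both lie in $D$ or both lie outside $D$, then
$$\langle Gx-Gy,\eta(x,y)\rangle\ge-\varepsilon\|x-y\|-\frac2{t_0}\|x-y\|^2.\tag{4}$$
Choose an integer $m$, then $\kappa_0\ge1/\rho$, and then $\delta>0$, so that
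$$\frac8m+\frac2{t_0}\Big(\delta+\frac2{\kappa_0}\Big)+2^m\kappa_0\delta\le\varepsilon.\tag{5}$$

The mappings satisfying the first two conditions in (3) form a convex set $\mathcal U$, compact for pointwise weak\* convergence. The third condition is a family of continuous affine inequalities. By compactness and finite-dimensional separation, it suffices to prove the following claim. Let $X\subset E$ be finite, and let $c_{xy}=c_{yx}\ge0$, $x,y\in X$, vanish unless $0<\|x-y\|\le\delta$. Then some $U\in\mathcal U$ satisfies
$$\sum_{x,y}c_{xy}\langle Ux-Uy,\eta(x,y)\rangle\ge-2\varepsilon L,\tag{6}$$
where $\pi_x=\sum_yc_{xy}\|x-y\|$ and $L=\sum_x\pi_x$. We may assume that $c_x:=\sum_yc_{xy}>0$ for every $x\in X$.

Let $\kappa\in\{2^j\kappa_0:0\le j<m\}$. For each $x\in X\setminus D$, add a new vertex $\hat x$, located at $x$ and carrying the value $Gx$. Define symmetric weights
$$c'_{xy}=c_{xy}e^{-\kappa\|x-y\|},\qquad c'_{x\hat x}=\sum_y(c_{xy}-c'_{xy})\le\kappa\pi_x.$$
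Call the new vertices and the points of $X\cap D$ *terminal*. From a nonterminal vertex $x$, a random walk moves to $w$ with probability $c'_{xw}/c_x$, and it stops at the first terminal vertex. It stops almost surely.

Equivalently, run the *free walk* with probabilities $c_{xy}/c_x$ until it meets $D$. Each attempted step of length $l$ is cancelled with probability $1-e^{-\kappa l}$, in which case the walk stops at its current location. If $\Lambda_i$ is the length of the first $i$ free steps, the expected length travelled is therefore
$$\mathbb E\sum_i(\Lambda_i-\Lambda_{i-1})e^{-\kappa\Lambda_i}\le\frac1\kappa.\tag{7}$$
Let $Uv$ be the expected value of $G$ at the end of the walk started at the vertex $v$, and put $U=G$ outside $X$. By (7), this defines an element of $\mathcal U$.

Give each path $(v_0,\dots,v_n)$, $n\ge1$, with terminal ends and nonterminal interior vertices, the mass
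$$c'_{v_0v_1}\prod_{i=1}^{n-1}\frac{c'_{v_iv_{i+1}}}{c_{v_i}}.$$
The resulting measure $\mathbf m$ is invariant under reversal. Summing over the parts before and after a marked step shows that steps from $v$ to $w$ have total mass $c'_{vw}$. The part after such a step is distributed as the walk from $w$. Since η telescopes by (1),
$$\int\langle Gv_n,\eta(v_n,v_0)\rangle\,d\mathbf m=\sum_{v,w}c'_{vw}\langle Uw,\eta(w,v)\rangle.$$
Add the reversed identity. The edges $x\hat x$ contribute nothing, so
$$\sum_{x,y\in X}c'_{xy}\langle Ux-Uy,\eta(x,y)\rangle=\int\langle Gv_n-Gv_0,\eta(v_n,v_0)\rangle\,d\mathbf m.\tag{8}$$
Let $l_i$ be the step lengths of a path, and let $\Lambda=\sum l_i$. From $\Lambda^2=\sum_il_i(l_i+2\sum_{j>i}l_j)$ and (7), we get
$$\int\Lambda\,d\mathbf m\le L,\qquad\int\Lambda^2\,d\mathbf m\le\Big(\delta+\frac2\kappa\Big)L.\tag{9}$$

Call a path *mixed* if exactly one of its ends is in $D$. Let $\Lambda_D$ be the length of the free walk up to its first visit to $D$. Its law does not depend on κ. By reversal,
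$$\int_{\rm mixed}\Lambda\,d\mathbf m\le2\sum_{x\in X\setminus D}\pi_x\,\mathbb E_x\big[\kappa\Lambda_De^{-\kappa\Lambda_D}\big],$$
where the integrand is $0$ if $D$ is never reached. For $t>0$, we have $\sum_j2^jte^{-2^jt}\le2\int_0^\infty e^{-u}du=2$. Hence, for one of the $m$ values of κ,
$$\int_{\rm mixed}\Lambda\,d\mathbf m\le\frac{4L}m.\tag{10}$$

Fix this value. The integrand in (8) is at least $-2\Lambda$ on mixed paths, and (4) applies to all other paths. Replacing $c'$ by $c$ on the left of (8) changes it by at most $2\kappa\delta L$. Now (5), (9), and (10) give (6). □

**Theorem 12.** *Let $E$ be an arbitrary Banach space, let η be as in* (1), *and let $T:D\to E^*$ be bounded and uniformly weakly relaxed η-monotone. For every $\varepsilon>0$, there are an extension $U:E\to\overline{\operatorname{co}}^{\,w^*}T(D)$ of $T$ and $\delta>0$ with $\sigma_U(\delta)\le\varepsilon$.*

*Proof.* Normalize so that $T(D)\subset B^*$. Extend $T$ by a constant taken from $T(D)$, and apply Lemma 11. □

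The extension in Theorem 12 depends on ε. The selection property lets us improve an extension at small scales while almost preserving it at all others.

**Theorem 13.** *Let $E$ have the uniform selection property, and let η be as in* (1). *Every bounded uniformly weakly relaxed η-monotone mapping $T:D\to E^*$, $D\subset E$, has a uniformly weakly relaxed η-monotone extension $S:E\to\overline{\operatorname{co}}^{\,w^*}T(D)$.*

*Proof.* Assume that $T(D)\subset B^*$. All mappings below take values in $\overline{\operatorname{co}}^{\,w^*}T(D)$.

Let $S$ be an extension of $T$ with a $5$-Lipschitz modulus ω, and let $\gamma>0$. We claim that, for some $\tau>0$, there is an extension $S'$ with modulus
$$\omega'(t)=\gamma t+\min\{\omega(t),\,4(t-\tau)_+\}.\tag{11}$$

Given $\rho>0$, Lemma 7(c) provides $Rx\in\Phi_\rho S(x)$ with $\sigma_R(t)\le\gamma/4$ for small $t$. Apply Lemma 11 to the mapping equal to $T$ on $D$ and to $R$ elsewhere. By Lemma 6(b), we obtain an extension $U$ of $T$ with $Ux\in\Phi_{2\rho}S(x)$ and $\sigma_U(\delta)\le\gamma/2$, for some $0<\delta<56\rho/\gamma$. By Lemma 6(c), $U$ has modulus $\omega+28\rho$. Thus, with $t=\|x-y\|$,
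$$\langle Ux-Uy,\eta(x,y)\rangle\ge-\omega(t)-\frac{\gamma t}2\qquad\text{unless } t\in(\delta,56\rho/\gamma).$$
In the exceptional interval, the left side is still at least $-2t$.

Perform this construction $n\ge4/\gamma$ times, always from the same $S$, with $\rho_{i+1}=\gamma\delta_i/56$. The exceptional intervals are disjoint. The mean $S'$ of the $n$ mappings therefore has modulus $\omega(t)+\gamma t$, and $\sigma_{S'}(\delta_n)\le\gamma/2$. Put $\tau=\delta_n/2$. Since $4(t-\tau)\ge2t$ for $t\ge\delta_n$, the claim follows.

Start from any extension $S_0$, with modulus $\omega_0(t)=2t$. Apply the claim successively with $\gamma=2^{-k}$, $k\ge1$, obtaining $S_k$, $\omega_k$, and $\tau_k$. By (11), $\omega_k$ has Lipschitz constant at most $4+\sum_{j=1}^k2^{-j}<5$, so the induction continues. Also,
$$\omega_l(t)\le2^{1-k}t\qquad\text{for } l\ge k,\ t\le\tau_k.$$
Any pointwise weak\* cluster point $S$ of $(S_l)$ extends $T$ and satisfies $\sigma_S(\tau_k)\le2^{1-k}$ for all $k$. □

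## 4. Necessity of the Uniform Selection Property

From now on, $\eta(x,y)=x-y$.

An *$r$-coloured graph* is a finite multigraph without loops whose edges have colours in $\{1,\dots,r\}$, with no colour repeated at a vertex. A vertex is *full* if all colours occur at it. A walk is *reduced* if its consecutive edges have different colours. A *form* is a mapping from oriented edges to $E$ that changes sign when the orientation is reversed.

The next lemma is closely related to the theorem of [10] that a nonsuperreflexive space has no nontrivial Markov type, and we claim no priority for ingredients the two may share. We need the specific properties (b) and (c), so we give a full proof. The use of repeated blocks in the basis of Lemma 8 follows [14]. Increasing random sequences with almost identically distributed subsequences appear in [18].

**Lemma 14.** *Suppose that $E$ is not superreflexive. Let $r\ge2$, $n\ge1$, and $\theta\in(0,1)$. There are an $r$-coloured graph Ω and a form $v$ on Ω, with values in the unit ball of $E$, such that:*

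(a) *the proportion of full vertices is at least $1-\theta$;*

(b) *the sum of $v$ over the edges leaving any full vertex has norm at most θ;*

(c) *the sum of $v$ along any reduced walk of length $l\le n$ has norm at least $l/4$.*

*Proof.* It suffices to work in a space finitely representable in $E$ and to obtain $l/2$ in (c). Take the basis of Lemma 8, and put
$$\psi(m)=\Big\|\sum_{i=1}^m(e_{2i-1}-e_{2i})\Big\|.$$
Deleting terms from a linear combination of the vectors $e_{2i-1}-e_{2i}$ does not increase its norm. If ψ is bounded, these vectors are therefore equivalent to the basis of $c_0$. In that case, Lemma 9(b) lets us use the basis of $\ell_1$ instead. So we may assume that $\psi(m)\to\infty$ and $\psi(1)=1$. Fix a large $m>n$.

For an interval with integer endpoints $a<b$, put $\partial[a,b]=e_a-e_b$, and extend $\partial$ additively to families of intervals. For positive integers $z=(z_0<\dots<z_{rm})$, put
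$$I_j(z)=\{[z_{i-1},z_i]:\ i\equiv j\ (\mathrm{mod}\ r)\},\qquad1\le j\le r.$$
This family consists of $m$ disjoint intervals, so
$$\|\partial I_j(z)\|=\psi(m),\qquad\Big\|\sum_j\partial I_j(z)\Big\|=1.\tag{12}$$
Let $w_j^+(z)$ be the set of the $2m$ endpoints of $I_j(z)$ with the first one removed. Let $w_j^-(z)$ be the same set with the last one removed instead.

For large $N$, there is a probability distribution on such sequences in $\{1,\dots,N\}$ with
$$\sum_j\|\operatorname{law}(w_j^+)-\operatorname{law}(w_j^-)\|_1<\theta.\tag{13}$$
Otherwise, the minimax theorem gives functions $\phi_j$, with values in $[-1,1]$, such that $\sum_j[\phi_j(w_j^+(z))-\phi_j(w_j^-(z))]\ge\theta$ for every $z$. Colour the $(2m-1)$-element subsets of $\{1,\dots,N\}$ by the values of the $\phi_j$, rounded down to multiples of $\theta/(2r)$. The number of colours does not depend on $N$. Ramsey's theorem then gives a homogeneous $z$, which is a contradiction.

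We may take the distribution rational, so that it is uniform on a finite list $Z$ with repetitions. The vertices of Ω are two copies of $Z$. For colour $j$, choose a maximum matching of elements $z$ of the first copy to elements $z'$ of the second with $w_j^+(z)=w_j^-(z')$. Then (13) gives (a).

If $p,q$ are joined in colour $j$, then all endpoints but two cancel, and $\|\partial I_j(p)+\partial I_j(q)\|=1$. On the edge from $p$ to $q$, put
$$v=\frac{\partial I_j(p)-\partial I_j(q)}{2\psi(m)}.$$
This vector has norm at most $1$ and is within $1/\psi(m)$ of $\partial I_j(p)/\psi(m)$. By (12), the sum in (b) has norm at most $(r+1)/\psi(m)$, which is at most θ for large $m$.

For such an edge, in either orientation, the $m-1$ closed gaps between consecutive members of $I_j(q)$ are members of $I_j(p)$. Each gap contains exactly one member of $I_{j'}(q)$ for every $j'\ne j$. Consider a reduced walk $p_0,\dots,p_l$ with colours $j_1,\dots,j_l$, and write $I^i=I_{j_i}(p_{i-1})$. All members of $I^i$, with at most one exception, contain a member of $I^{i+1}$.

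We can therefore choose $m-l$ pairwise disjoint chains $J^1\supset\dots\supset J^l$ with $J^i\in I^i$. They omit $l^2$ intervals in total. In each chain, $\sum_i\partial J^i$ has positive coefficients with sum $l$, followed by negative coefficients with sum $-l$. Merging coefficients gives
$$\Big\|\sum_i\partial I^i\Big\|\ge l\psi(m-l)-l^2\ge l\psi(m)-2l^2.$$
The sum of $v$ along the walk thus has norm at least $l-(2l^2+l)/\psi(m)$. For large $m$, this is at least $l/2$ for all $l\le n$. □

**Theorem 15.** *Suppose that $E$ does not have the uniform selection property. Then there are a countable set $D\subset E$ and a bounded mapping $T:D\to E^*$ with*
$$\langle Tx-Ty,x-y\rangle\ge0\quad\text{whenever } x,y\in D,\ \|x-y\|\le1,\tag{14}$$
*which has no bounded uniformly weakly relaxed monotone extension to $E$.*

*Proof.* Lemma 7(b) fails for some $\varepsilon_0>0$. By Lemma 10, $E$ is not superreflexive, and neither is any closed finite-codimensional subspace of $E$. For each integer $k\ge2$ and each $s\in\{1,\frac12,\frac13,\dots\}$, we construct a finite piece of $T$. Put
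$$n=(8k/s)^2,\qquad\theta=k^{-3}.$$

*Step 1: separation.* Take a finite metric space $V$ and $S:V\to B^*$ for which (2), with $\varepsilon=\varepsilon_0$ and $\delta=s$, has no solution with $Ra\in C_a:=\Phi_1S(a)$. By the minimax theorem, there are vectors $u_{ab}\in E$, zero unless $d(a,b)\le s$, with $\sum\|u_{ab}\|<1$ and
$$\sum_{a,b}\langle Ra-Rb,u_{ab}\rangle>\varepsilon_0\qquad\text{for all } R\in\prod_aC_a.$$
We may assume that $u_{ba}=-u_{ab}$. Write $u_{ab}=c_{ab}h_{ab}$, where $\|h_{ab}\|\le1$ and $h_{ba}=-h_{ab}$. Here the $c_{ab}\ge0$ are symmetric and rational, have sum $1$, and vanish when $u_{ab}=0$.

For the points $a$ with $c_a:=\sum_bc_{ab}>0$, put $f_a=c_a^{-1}\sum_bc_{ab}h_{ab}$, and let $\xi_a$ minimize $\langle\cdot,f_a\rangle$ on $C_a$. Then $\|f_a\|\le1$ and
$$\sum_ac_a\langle\xi_a,f_a\rangle>\frac{\varepsilon_0}2.\tag{15}$$
Minimality and Lemma 6(a) give $\langle\xi_a-\xi_b,f_a\rangle\le2d(a,b)$. Hence
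$$\langle\xi_a-\xi_b,f_a-f_b\rangle\le4d(a,b).\tag{16}$$

Let $F$ be the span of the $h_{ab}$. Below we choose, in this order, finite-dimensional subspaces $F_1,F_2$ and unit vectors $e$ and $z_p$ (finitely many). Each choice is made inside $\bigcap_a\ker\xi_a$ and inside a subspace given by Lemma 9(c) for the span of $F$ and the earlier choices. We keep the product of the factors $1+\tau$ below $2$. Then the sum
$$F\oplus F_1\oplus F_2\oplus\mathbb Re\oplus\bigoplus_p\mathbb Rz_p\tag{17}$$
is direct, and the projection onto each summand has norm at most $4$.

*Step 2: the graph.* Choose integers $r\ge2$ and $N\ge1$ such that all $rc_{ab}/c_a$ and $Nc_a$ are integers. Take $Nc_a$ left vertices and $Nc_a$ right vertices of *type* $a$. Join the left vertices of type $a$ to the right vertices of type $b$ by $Nrc_{ab}$ edges, distributed equally on each side. This bipartite multigraph $\Gamma_1$ is $r$-regular, so it can be $r$-coloured by König's theorem. The vectors $h_{ab}$ define a form $h$ on it, whose mean over the edges leaving a vertex of type $a$ is $f_a$.

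Take Ω and $v$ from Lemma 14, and let $F_1$ be the span of the values of $v$. The free product of $r$ groups of order two is residually finite. A Cayley graph of a suitable finite quotient is therefore an $r$-coloured graph $\Gamma_2$, with all vertices full, having no closed reduced walk of length between $1$ and $n$.

Let Γ have vertex set $\Gamma_1\times\Omega\times\Gamma_2$, two triples being joined in colour $j$ when all three pairs of coordinates are. It has no cycle of length at most $n$, and it inherits the types and the forms $h,v$.

Orient the edges of Γ and denote their set by $\mathcal E$. Identify each oriented edge $[o,o']$ with a signed basis vector of $\mathbb Z^{\mathcal E}$, so that forms become additive mappings on $\mathbb Z^{\mathcal E}$. By Lemma 9(b), choose $F_2$ and a form Θ with values in $F_2$ such that
$$\tfrac12\|\gamma\|_2\le\|\Theta\gamma\|\le\|\gamma\|_2,\qquad\gamma\in\mathbb Z^{\mathcal E}.$$

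Finally, let $W=\Gamma\times\{-Q,\dots,Q\}^{\mathcal E}$. For each edge $[o,o']$ of Γ, join $(o,\gamma)$ to $(o',\gamma+[o,o'])$ when both belong to $W$. For large $Q$, the proportion of full vertices of $W$ is at least $1-2\theta$. The proportion of vertices of type $a$ is $c_a$. If $p\in W$ has type $a$, write $f_p=f_a$ and $\xi_p=\xi_a$.

*Step 3: the mapping.* Number the connected components of $W$ by distinct integers, and let $\nu(p)$ be the number of the component containing $p$. Choose $e$ and the vectors $z_p$, $p\in W$. Let $z_p^*\in E^*$ extend the coordinate functional of $z_p$ in (17), with $\|z_p^*\|\le4$. For $p=(o,\gamma)$, define
$$\begin{aligned}x_p&=s\,(-h\gamma+k^2v\gamma+k^{-1}\Theta\gamma)+5\nu(p)e,\\ y_p&=x_p+k^{-1}f_p+k^{-2}z_p,\\ Ty_p&=-\xi_p+48z_p^*.\end{aligned}\tag{18}$$
The points $y_p$ are distinct, and $\|Ty_p\|\le193$.

We verify (14) for distinct $p=(o,\gamma)$ and $q=(o',\gamma')$ with $\|y_p-y_q\|\le1$. Every component of $y_p-y_q$ in (17) has norm at most $4$. The $e$-component shows that $p$ and $q$ are connected in $W$. Thus $\gamma'-\gamma$ is the sum of the oriented edges of a walk from $o$ to $o'$.

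The $F_2$-component gives $\|\gamma'-\gamma\|_2^2\le n$. So this integer flow is supported on at most $n$ edges, which form a forest. A flow on a forest is determined by its boundary. Hence $\gamma'-\gamma$ is the flow along a simple path from $o$ to $o'$, of some length $0\le l\le n$.

By Lemma 14(c), the $F_1$-component gives $sk^2l/4\le4$. The types of $p$ and $q$ are at distance at most $sl$ in $V$. The functionals $\xi_a$ vanish on all summands of (17) except $F$, so (16) yields
$$\langle\xi_p-\xi_q,y_p-y_q\rangle\le2sl+\frac{4sl}k\le6sl\le\frac{96}{k^2}.$$
Since $48\langle z_p^*-z_q^*,y_p-y_q\rangle=96/k^2$, inequality (14) holds on this piece.

*Step 4: the obstruction.* Let $\tilde T:E\to E^*$ be an extension of this piece, with $\|\tilde Tx\|\le M$ for all $x$ and with defect σ. Adjacent vertices satisfy $\|x_p-x_q\|\le3k^2s$. Put
$$\varphi_p=\frac1{rs}\sum_{q\sim p}(x_p-x_q).$$
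At a full vertex, Lemma 14(b) gives $\|\varphi_p-f_p\|\le k^2\theta+1/k=2/k$. At any vertex, $\|\varphi_p-f_p\|\le4k^2$. Writing $\mathbb E$ for the mean over $W$, we get $\mathbb E\|\varphi_p-f_p\|\le10/k$.

The graph $W$ has at most $r|W|/2$ edges, so
$$\mathbb E\langle\tilde Tx_p,\varphi_p\rangle=\frac1{rs|W|}\sum_{\text{edges }\{p,q\}}\langle\tilde Tx_p-\tilde Tx_q,x_p-x_q\rangle\ge-\frac32k^2\sigma(3k^2s).$$
Consequently,
$$\mathbb E\langle\tilde Tx_p,f_p\rangle\ge-\frac32k^2\sigma(3k^2s)-\frac{10M}k.\tag{19}$$
On the other hand, the pair $y_p,x_p$ gives $\langle Ty_p-\tilde Tx_p,f_p+z_p/k\rangle\ge-2\sigma(2/k)$. By (18), this implies
$$\langle\xi_p,f_p\rangle+\langle\tilde Tx_p,f_p\rangle\le2\sigma(2/k)+\frac{48+M}k.$$
Taking means and using (15) and (19), we obtain
$$\frac{\varepsilon_0}2\le\frac32k^2\sigma(3k^2s)+2\sigma(2/k)+\frac{48+11M}k.\tag{20}$$

Translate the domains of the countably many pieces so that their mutual distances exceed $1$, and let $T$ be the resulting mapping. It is bounded and satisfies (14). Translation changes neither bounds nor defects, so any bounded extension of $T$ satisfies (20) for all $k$ and $s$. If its defect tended to zero, letting $s\to0$ and then $k\to\infty$ would give $\varepsilon_0\le0$, a contradiction. □

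Combining Theorems 13 and 15, we obtain our main result.

**Theorem 16.** *For a real Banach space $E$, the following conditions are equivalent:*

(a) *every bounded uniformly weakly relaxed monotone mapping from a subset of $E$ into $E^*$ has a bounded uniformly weakly relaxed monotone extension to $E$;*

(b) *such an extension exists for every bounded mapping on a countable set that satisfies* (14)*;*

(c) *$E$ has the uniform selection property.*

*When these conditions hold, the extension can be chosen with values in the weak\* closed convex hull of the original range.*

## 5. Banach Spaces with and without the Extension Property

By Lemma 10, the conditions of Theorem 16 hold in all superreflexive spaces, including $L^p$ and $W^{m,p}$ for $1<p<\infty$. We now show that reflexivity is neither sufficient nor necessary. The first proof is the familiar argument that large cubes lack property A (compare [19]).

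**Theorem 17.** *If $\ell_1$ is finitely representable in $E$, then the conditions of Theorem 16 fail. In particular, they fail in $\ell_1$, $c_0$, $L^1[0,1]$, $C[0,1]$, and the reflexive space $(\bigoplus_n\ell_1^n)_{\ell_2}$.*

*Proof.* Let $\delta>0$ and $n\ge4/\delta$. Give $V=\{-1,1\}^n$ the Hamming metric multiplied by δ. By Lemma 9(b), there is $S:V\to B^*$ with $\|\sum t_bSb\|\ge\frac12\sum|t_b|$ for all scalars $t_b$.

Let $Ra=\sum_b\lambda_{ab}Sb\in\Phi_1S(a)$, and put $m_i(a)=\sum_b\lambda_{ab}b_i$. Then $\sum_ia_im_i(a)\ge n-2/\delta\ge n/2$ for every $a$. So, for some $i$, the mean of $a_im_i(a)$ is at least $1/2$. Hence two points $a,a'$ differing only in coordinate $i$ satisfy $|m_i(a)-m_i(a')|\ge1$. It follows that $\sum_b|\lambda_{ab}-\lambda_{a'b}|\ge1$ and $\|Ra-Ra'\|\ge1/2$. Thus Lemma 7(b) fails for $\varepsilon=1/3$. □

For the last result, we obtain a selection by solving a monotone variational inequality. The norms are finite-dimensional versions of the interpolation norms of Pisier and Xu [20]. The mapping is the one associated by Rockafellar [21] with a saddle function.

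**Theorem 18.** *There is a nonreflexive Banach space satisfying the conditions of Theorem 16.*

*Proof.* For $F\in\mathbb R^n$, put $F_0=0$ and
$$\operatorname{var}F=\sum_{i=1}^n|F_i-F_{i-1}|,\qquad J_k(F)=\max\{2^k\|F\|_\infty,\,4^{-k}\operatorname{var}F\},\quad k\in\mathbb Z.$$
Since $\|F\|_\infty\le\operatorname{var}F$, we have
$$\|F\|_\infty\le\min\{2^{-k},4^k\}\,J_k(F).\tag{21}$$
Let $X_n$ be $\mathbb R^n$ with the norm
$$\|F\|=\inf\Big\{\Big(\sum_kJ_k(F^k)^3\Big)^{1/3}:\ F=\sum_{k\in\mathbb Z}F^k\Big\}.$$
By (21), $\frac13\|F\|_\infty\le\|F\|\le\operatorname{var}F$. The space $X=(\bigoplus_nX_n)_{\ell_3}$ is reflexive. It is not superreflexive, because the indicator vectors of the sets $\{l,\dots,n\}$ satisfy the criterion of Lemma 9(a) with $c=1/3$. We construct a uniformly continuous selection on the nonempty closed convex subsets of $\frac12B_X$.

Let $Z$ be the $\ell_3$-sum, over $n\ge1$ and $k\in\mathbb Z$, of the spaces of pairs $(F,\mu)\in\mathbb R^n\times\mathbb R^n$ normed by $\max\{2^k\|F\|_\infty,4^{-k}\|\mu\|_1\}$. It is reflexive. Let $Y$ be the closed convex set of elements $y=(F^{n,k},\mu^{n,k})$ of its unit ball such that $|F_i-F_{i-1}|\le\mu_i$ in every block. Define
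$$Py=\Big(\sum_kF^{n,k}\Big)_n\in B_X.$$
The mapping $P$ is affine, and $P(Y)$ contains the open unit ball of $X$. By (21), each coordinate of $Py$ is a uniformly convergent series on $Y$, so $P$ is weakly continuous. Thus, for a nonempty closed convex set $C\subset\frac12B_X$, the set $Y_C=\{y\in Y:Py\in C\}$ is nonempty, closed, and convex.

On $Z$, consider the trilinear form
$$b(y,y',y'')=\sum_{n,k}\sum_i\mu_i''\,(F_iF_i'+F_{i-1}F'_{i-1}),$$
where the block indices are suppressed. By Hölder's inequality, its norm is at most $2$. Define $M:Y\to Z^*$ by
$$\langle My,z\rangle=2b(y,z,y)-b(y,y,z).$$
Then $M$ is continuous and $\|My\|\le6$. For $y,y'\in Y$, put $H^{n,k}=F^{n,k}-F'^{\,n,k}$. Expanding, and using $\mu_i+\mu_i'\ge|H_i-H_{i-1}|$, we get
$$\langle My-My',y-y'\rangle=b(y-y',y-y',y+y')\ge\sum_{n,k}Q(H^{n,k}),\tag{22}$$
where $Q(H)=\sum_i(H_i^2+H_{i-1}^2)|H_i-H_{i-1}|$. In particular, $M$ is monotone. By Lemma 9(d), choose $y_C\in Y_C$ with
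$$\langle My_C,y-y_C\rangle\ge0,\qquad\forall y\in Y_C,\tag{23}$$
and put $\zeta(C)=Py_C\in C$.

Suppose that $d_H(C,C')<\delta<1/2$. For $y\in Y_C$, choose $x'\in C'$ with $\|x'-Py\|<\delta$. The point $Py+(x'-Py)/(2\delta)$ lies in the open unit ball, so it equals $Py_0$ for some $y_0\in Y$. Then $(1-2\delta)y+2\delta y_0$ belongs to $Y_{C'}$ and is within $4\delta$ of $y$. The same holds with $C$ and $C'$ exchanged. Adding the two inequalities (23) and using (22) for $y_C,y_{C'}$, we obtain
$$\sum_{n,k}Q(H^{n,k})\le48\delta.\tag{24}$$

Put $a_{n,k}=J_k(H^{n,k})$, so that $(\sum a_{n,k}^3)^{1/3}\le2$. Fix an integer $j\ge1$, and consider a block with $a=a_{n,k}>0$. Write $H=H'+H''$, where $H'$ is $H$ truncated coordinatewise to $[-\lambda,\lambda]$, with $\lambda=8^{-j}2^{-k}a$. Both parts have supremum norm and increments no larger than those of $H$. An increment of $H''$ is nonzero only if one of the two corresponding values of $|H|$ exceeds λ. Hence $\operatorname{var}H''\le Q(H)/\lambda^2$, and
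$$J_{k+j}(H')\le4^{-j}a,\qquad J_{k-j}(H'')\le2^{-j}a+256^j\,\frac{Q(H)}{a^2}.$$
Since $Q(H)\le2a^3$, we have $(Q(H)/a^2)^3\le4Q(H)$. Use these two shifted decompositions in the definition of the norm. By (24),
$$\|\zeta(C)-\zeta(C')\|\le2\cdot4^{-j}+2\cdot2^{-j}+256^j(192\,\delta)^{1/3}.$$
Choosing first $j$ large and then δ small shows that ζ is uniformly continuous. After rescaling, $X^*$ has the uniform selection property.

Since $X$ is not superreflexive, some nonreflexive space $X'$ is finitely representable in $X$. Let $E=(X')^*$. Then $E$ is nonreflexive, and $E^*$ is finitely representable in $X$ by Lemma 9(b). Condition (b) of Lemma 7 involves only convex combinations of finitely many vectors of the dual space, so it passes from $X^*$ to $E$. This completes the proof. □

*Remark 19.* By [10], the space in Theorem 18 has no nontrivial Markov type. Theorem 13 therefore reaches spaces that are excluded by the Markov type hypothesis of [8, 9] and by the superreflexivity hypothesis of [7]. Unlike the results of [7], it does not require a potential.

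*Remark 20.* The extension in Theorem 13 may have a worse relaxation function than the original mapping. We do not claim that it preserves hemicontinuity or the weak lower semicontinuity of α. The set constructed in Theorem 15 is unbounded, and we do not decide whether bounded domains suffice in Theorem 16(a).
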